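# The Optimal Speedup from a Population in Evolutionary Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary gradient descent (EGD) uses a population of $N$ solutions to find an $\epsilon$-second-order stationary point of a non-convex function on $\mathbb R^d$ in $\tilde O(\epsilon^{-2})$ iterations. In this guarantee, the population improves only the failure probability. We determine how much a population can reduce the number of iterations. We propose recombinative EGD (REGD), which for small $\epsilon$ and $N\le d$ needs $\min\{\epsilon^{-7/4},(d/N)^{1/3}\epsilon^{-3/2}\}$ iterations, up to a factor $O(\log(2d/N))$. We then prove the same rate, without the logarithm, as a lower bound for every randomized algorithm that evaluates $N$ gradients per iteration. Thus a population gives essentially no speedup below an explicit size, and a cube-root speedup from that size up to $N=d$.

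## 1 Introduction

Gradient descent (GD) can stall at saddle points, so the usual goal in non-convex optimization is a second-order stationary point. Jin *et al.* [2017] showed that random perturbations let GD reach one in $\tilde O(\epsilon^{-2})$ iterations. Xue *et al.* [2021] added a population and selection. Their algorithm EGD has the same iteration bound, with a failure probability that decays exponentially in the population size $N$.

Sequential methods are now much faster than this. Acceleration gives $\tilde O(\epsilon^{-7/4})$ gradients [Carmon *et al.*, 2018; Zhang and Li, 2021]. For first-order stationarity, reusing Hessians gives $O(d+d^{1/3}\epsilon^{-3/2})$ gradients [Adil *et al.*, 2025; Chen *et al.*, 2026], and the factor $d^{1/3}$ is necessary [Wu *et al.*, 2026].

These results leave the value of a population open. Dividing the sequential lower bound by $N$ gives only $d^{1/3}\epsilon^{-3/2}/N$. This would allow $d^{1/3}$ individuals to match the $\epsilon^{-3/2}$ iterations of Newton-type methods.

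We show that order $d$ individuals are needed for this, and we determine the whole trade-off. Our algorithm REGD improves the EGD bound polynomially for every $N$ (Theorem 2). Our main contribution is a lower bound that matches it in $\epsilon$, $d$, $N$, the initial gap and both Lipschitz constants, up to one logarithm of $d/N$ (Theorem 3). For small $\epsilon$ and $N\le d$, it exceeds the bound inherited from the sequential case by a factor $N^{2/3}$. The new tool is a martingale estimate for the resolvent of a random unitary matrix. It shows that a batch of $N$ queries makes only a bounded amount of progress on a linear system, even when a constant fraction of the matrix is already known.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines. The Chebyshev polynomial of degree $k$ is $\mathcal T_k$.

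**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and the initial point satisfies $f(x_0)-\inf f\le\Delta$.*

**Definition 1.** *A point $x$ is $\epsilon$-first-order stationary if $\|\nabla f(x)\|\le\epsilon$. It is $\epsilon$-second-order stationary if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.*

**Definition 2.** *In each iteration, an algorithm with population size $N$ chooses at most $N$ points and receives $f$ and $\nabla f$ at them. Its choices and output may depend arbitrarily on earlier answers and private randomness.*

Three quantities govern our bounds:

$$K=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad \kappa=\frac{\ell}{\sqrt{\rho\epsilon}},\qquad D=\Big\lceil\frac dN\Big\rceil .$$

As usual, we assume $K,\kappa\ge1$. Replacing $f$ by $\sqrt\rho\,\epsilon^{-3/2}f(x_0+\sqrt{\epsilon/\rho}\,x)$ gives $\rho=\epsilon=1$, $\ell=\kappa$, $\Delta=K$ and $x_0=0$. All algorithms and proofs use these units.

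### 2.1 Faster Gradient Methods

Accelerated methods find a second-order stationary point with $\tilde O(K\sqrt\kappa)$ gradients [Carmon *et al.*, 2018; Allen-Zhu and Li, 2018; Zhang and Li, 2021]. The lazy Hessian method of Doikov *et al.* [2023] costs the equivalent of $O(d+K\sqrt d)$ gradients.

For first-order stationarity, Li and Lin [2023] need $O(K\sqrt\kappa)$ gradients. Adil *et al.* [2025] use an old Hessian as a preconditioner and need $\tilde O(d+Kd^{1/3})$. Chen *et al.* [2026, Theorem 4.1] remove the logarithms. Their method takes $O(m+Km^{1/3})$ steps, with $O(1)$ gradients per step and one Hessian every $m$ steps.

### 2.2 Lower Bounds

For $N=1$ and high dimension, $\Omega(K\sqrt\kappa)$ queries are necessary [Zhou, 2026; Zhang *et al.*, 2026]. The work closest to ours is that of Wu *et al.* [2026]. For $N=1$ and unrestricted $\ell$, they prove $\Omega(Kd^{1/3})$ when $C\log K\le d\le K^{3/2}$. For polynomially large populations in high dimension, Zhou *et al.* [2025] prove $\Omega(K)$ iterations.

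### 2.3 Evolutionary Gradient Descent

EGD runs GD on $N$ individuals and mutates them once all their gradients are small. Poor individuals that fail to escape are overwritten by the best one.

**Theorem 1.** [Xue *et al.*, 2021, Theorem 2] *Let $f$ satisfy Assumption 1, and let $\iota=c\log\frac{d\ell\Delta}{\rho\epsilon\delta}$. With suitable parameters, EGD visits an $\epsilon$-second-order stationary point within $O(K\kappa\iota^4)$ iterations, except with probability $O(K\iota^3)\prod_{p=1}^Nq_p$. Here $q_p$ is an explicit bound on the probability that one mutation of individual $p$ fails.*

## 3 The REGD Algorithm

Selection keeps the best of $N$ mutations. REGD instead keeps their best linear combination. Its components are known: preconditioning by an old Hessian [Adil *et al.*, 2025], Chebyshev search for negative curvature through gradient differences [Allen-Zhu and Li, 2018], and classical subspace iteration with a Rayleigh–Ritz step.

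REGD maintains a parent $x$ and a symmetric matrix $B$ with

$$\|B-H\|\le m,\qquad H=\nabla^2f(x).\tag{1}$$

In *plain mode*, $B=0$ and $m=\lceil\kappa\rceil$. In *lazy mode*, the population rebuilds $B$ every $m$ generations, $N$ columns per iteration. Let $B_+$ be $B$ with its negative eigenvalues set to zero, and put

$$M=B_++2mI,\qquad S_a=M^{-1/2}(H+aI)M^{-1/2}.$$

For a unit vector $w$, the product $Hw$ is approximated by $(\nabla f(x+hw)-\nabla f(x))/h$. Thus one iteration provides $N$ products. With $\nu=1/(33m)$, define polynomials $q$ and $\psi$ by

$$q(\lambda)=\frac{\mathcal T_k\big(\frac{1+\nu-2\lambda}{1-\nu}\big)}{\mathcal T_k\big(\frac{1+\nu}{1-\nu}\big)},\qquad 1-\lambda\psi(\lambda)=(1-\lambda)q(\lambda).$$

**Algorithm 1: REGD**

**Parameter:** mode, integers $m,k$, spacing $h$, threshold $c_*=10^{-5}$, number $G=2\lceil K/c_*\rceil$ of generations

**Process:** Start with $x=x_0$, $B=0$ and an empty archive. For $i=0,\dots,G-1$:

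1. In lazy mode, if $m$ divides $i$, set $B$ to the symmetrized finite-difference Hessian at $x$.
2. Set $s=-M^{-1/2}\psi(S_{1/4})M^{-1/2}\nabla f(x)$ and $y=x+s/\max\{1,2\|s\|\}$.
3. Obtain $v$ from Algorithm 2.
4. Let $x'$ have the smallest $f$ value among $y$ and $x\pm v/16$.
5. If $f(x')\le f(x)-c_*$, set $x\leftarrow x'$. Otherwise append $y$ to the archive.

Return a uniformly random entry of the archive.

**Algorithm 2: Mutation and Recombination**

1. Draw a uniformly random orthonormal family $\{\xi^{(p)}\}$ of $\min\{N,d\}$ mutations.
2. In parallel, compute $w^{(p)}=M^{-1/2}\mathcal T_k(I-2S_{1/16})\xi^{(p)}$.
3. Return a unit vector $v\in\operatorname{span}\{w^{(p)}\}$ minimizing $v^\top Hv$.

## 4 Theoretical Analysis

We first bound the number of iterations of REGD.

**Theorem 2.** *Let $f$ satisfy Assumption 1, let $\delta\in(0,1)$, and put $\Lambda=\log(2D)+\frac1N\log\frac1\delta$. With suitable parameters, REGD returns an $\epsilon$-second-order stationary point with probability at least $1-\delta$ after*

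$$O\Big(\min\big\{K\sqrt\kappa\,\Lambda,\ \ D+K(D+\Lambda)^{1/3}\Lambda^{2/3}\big\}\Big)$$

*iterations.*

*Proof.* Take $k=\lceil C\sqrt m(\Lambda+\log m)\rceil$. Every step has length at most $1/2$, so (1) holds if each rebuilt $B$ has error at most $1/2$. We first analyze one generation with exact products. Write $g=\nabla f(x)$.

**Case 1: $\lambda_{\min}(H)=-a<-1/8$.** Let $w$ be a corresponding unit eigenvector. By (1), $\|Bw\|\le a+m$, so $w^\top Mw\le a+3m$. Hence $S=S_{1/16}$ has a unit eigenvector $z$ with eigenvalue at most

$$-\frac{a-1/16}{a+3m}\le-\frac1{50m}.$$

Also $S\preceq I$ by (1).

For $N<d$ and $\beta<1$, the squared projection of $z$ on a random $N$-dimensional subspace is below $\beta N/d$ with probability at most $(e\beta)^{N/2}$ [Dasgupta and Gupta, 2003, Lemma 2.2]. Take $\beta=(\delta/2)^{2/N}/e$. With probability at least $1-\delta/2$, the mutations span a unit vector $\xi$ with $\langle z,\xi\rangle^2\ge\beta/D$. For $N\ge d$ this always holds.

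Put $\xi'=\mathcal T_k(I-2S)\xi$. Since $|\mathcal T_k|\le1$ on $[-1,1]$,

$$\xi'^\top S\xi'\le1-\frac{\beta}{50mD}\,\mathcal T_k\Big(1+\frac1{25m}\Big)^2\le-1.$$

The last step uses $\mathcal T_k(1+u)\ge\frac12(1+\sqrt{2u})^k$ and the choice of $k$, which also give $\|\xi'\|\ge1$. Recombination can choose the direction $M^{-1/2}\xi'$, so $v^\top Hv\le-1/16$. By Taylor's theorem, one of $x\pm v/16$ decreases $f$ by at least $(\frac12-\frac16)16^{-3}>8c_*$.

**Case 2: $H\succeq-I/8$.** Put $\tilde H=H+I/4\succeq I/8$ and $|w|^2=w^\top\tilde Hw$. By (1), $B_+\preceq B+(m+\frac18)I$, and therefore

$$\tilde H\preceq M\preceq\tilde H+4mI\preceq33m\tilde H.$$

So the spectrum of $S=S_{1/4}$ lies in $[\nu,1]$. On this interval, $q$ is bounded in absolute value by $2e^{-k\sqrt\nu}\le\zeta:=1/(100\sqrt m)$. With $s^*=-\tilde H^{-1}g$, we obtain $|s-s^*|\le\zeta|s^*|$ and

$$g+\tilde Hs=(M-\tilde H)M^{-1/2}q(S)M^{-1/2}g.$$

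As $\|M^{-1/2}g\|\le|s^*|$, this gives $\|g+\tilde Hs\|\le\sqrt{8m}\,\zeta|s^*|\le|s|/30$. Since $\|s\|\le\sqrt8|s|$, it follows that $g^\top s\le-0.9|s|^2$.

Write $y=x+\theta s$, where $\theta\le1$ and $\|\theta s\|\le1/2$. Then

$$f(y)-f(x)\le-0.9\theta|s|^2+\frac{|\theta s|^2}2-\frac{\|\theta s\|^2}8+\frac{\|\theta s\|^3}6\le-0.4|\theta s|^2.$$

If $f(y)>f(x)-2c_*$, then $|\theta s|^2\le5c_*$ and $\|\theta s\|\le0.02$, so $\theta=1$. In that event,

$$\|\nabla f(y)\|\le\frac{|s|}{30}+\frac{\|s\|}4+\frac{\|s\|^2}2\le\frac12,\qquad\nabla^2f(y)\succeq-\frac I2.$$

**Finite differences.** Each product has error at most $h/2$ per unit of input norm. We always have $\|g\|\le\sqrt{2\kappa K}$ and $2I\preceq M\preceq(\kappa+3m)I$, and the polynomials are fixed. Hence the errors in $B$, $y$, the $w^{(p)}$ and the projected Hessian tend to zero with $h$, uniformly in $f$ and the random draws. The vector $M^{-1/2}\xi'$ has norm at least $(\kappa+3m)^{-1/2}$, so its direction is stable too.

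Both cases have slack. Thus some $h>0$, depending only on the parameters, ensures the following. In Case 1, the parent is replaced with conditional probability at least $1-\delta/2$. In Case 2, any archived point is second-order stationary.

**Failure probability.** The parent is replaced at most $K/c_*$ times, so the archive has at least $G/2$ entries. In expectation, at most $G\delta/2$ entries come from Case 1. The output therefore fails with probability at most $\delta$.

**Cost.** A generation takes $O(k)$ iterations, apart from rebuilding $B$. Lazy mode with $m=\lceil(1+D/\Lambda)^{2/3}\rceil$ has $\log m=O(\Lambda)$. It costs $O(D+KD/m+K\sqrt m\Lambda)$, which gives the second bound. If $\kappa\le D^2$, plain mode gives the first bound. If $\kappa>D^2$, the second bound is already at most a constant times the first. □

The next theorem shows that no use of a population does substantially better.

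**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge C$, $\kappa\ge1$ and $d\ge C\log^2(NK)$. Suppose a randomized algorithm with population size $N$ runs for $T$ iterations and, for every $f$ satisfying Assumption 1, returns an $\epsilon$-first-order stationary point with probability at least $1/2$. Then*

$$T\ge c\min\big\{K\sqrt\kappa,\ \ D+KD^{1/3}\big\}.$$

The proof is in Section 5. For $\delta=1/2$, Theorems 2 and 3 differ by a factor $O(\log 2D)$.

Compared with Theorem 1, REGD attains failure probability $q^N$ in $O(K\sqrt\kappa\log(2D/q))$ iterations or fewer, in place of $O(K\kappa\iota^4)$. It also outputs the stationary point, rather than only visiting it. For first-order stationarity with exact Hessian-vector products, the rate in Theorem 3 is attained with no logarithm, by Li and Lin [2023] or by Chen *et al.* [2026] with $m=D$.

**Remark 1.** *Suppose also that $\epsilon\le\Delta\rho/\ell$, i.e., $K\ge\kappa$. Then the optimal number of iterations is $K\min\{\sqrt\kappa,D^{1/3}\}$, up to a factor $O(\log2D)$. To this precision:*

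*(1) for $N\le d/\kappa^{3/2}$, the population gives no speedup;*

*(2) for $d/\kappa^{3/2}\le N\le d$, the number of iterations falls as $N^{-1/3}$;*

*(3) for $d\le N\le e^{c\sqrt d}/K$, it is $\Theta(K)$.*

## 5 Proof of the Lower Bound

The hard function makes the algorithm solve about $K$ linear systems in order. Each takes about $t$ iterations, and about $t^2$ consecutive systems share one random matrix.

Hiding a chain behind random directions is standard [Carmon *et al.*, 2020], and Zhou [2026] uses a chain of blocks. Sharing a matrix among tasks, charging earlier tasks to its product budget, and recording progress in a hierarchy of registers all appear in [Wu *et al.*, 2026]. Their analysis counts single queries, whereas Lemma 1 below counts batches. Local notation from Sections 3 and 4 is reused with new meanings.

### 5.1 Linear Systems That Resist Batches

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Let $1/\eta$ be a large integer and put $\gamma=\eta^4$. Let $t\ge1/\eta$ be an integer and put $r=1-1/t$.

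Let $U$ be a Haar unitary matrix on $\mathbb C^n$. Let $b$ be an independent complex Gaussian vector with covariance $I/n$. Define

$$A=t^2(I-rU)^*(I-rU),\qquad u=t^{-1/2}\sum_s\theta_sr^sU^sb,\qquad\theta_s=\chi\Big(\frac s{\eta t}\Big)\chi\Big(\frac1\eta-\frac st\Big).$$

Then $I\preceq A\preceq4t^2I$, and $Au=\sum_{s=0}^{t/\eta}\varpi_sU^sb$ with

$$\varpi_s=t^{3/2}r^s\big[(\theta_s-\theta_{s-1})-r^2(\theta_{s+1}-\theta_s)\big].$$

Put $v=\sum_{0\le s\le\eta t+1}\varpi_sU^sb$. We call $(u,v)$ *regular* if $\|v\|\le C_1$ and $\|Au-v\|\le1/100$. A *product* is an evaluation of $Ux$ or $U^*x$.

**Lemma 1.** *There are absolute constants $\eta,C_1$ for which the following holds whenever $Nt\le\gamma n$. A randomized procedure makes at most $\gamma n$ adaptive products and then receives $b$ and $v$. In each of $\lfloor\eta t\rfloor$ further rounds, it chooses $N$ vectors $x$ and receives $Ux$ and $U^*x$ for each. With probability at least $0.99$, the pair $(u,v)$ is regular and all vectors chosen in these rounds satisfy $\|x-u\|>1/10$.*

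*Proof.* In this proof, $C$ does not depend on $\eta$. We use three known facts.

- **(F1)** After adaptive products, $U$ is known on a subspace $V$. Given the history, its restriction to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$. This follows by induction from the invariance of Haar measure; see [Rangan *et al.*, 2019] for the orthogonal case.
- **(F2)** For $s,s'\ge1$, we have $\mathbb E[\operatorname{tr}U^s\,\overline{\operatorname{tr}U^{s'}}]=\mathbf 1_{s=s'}\min\{s,n\}$ [Diaconis and Evans, 2001].
- **(F3)** Let $O$ be a uniformly random orthonormal frame of at most $N$ vectors in $\mathbb C^p$, and let $\Theta$ be a fixed matrix. Then $\mathbb E\|\Theta O\|^2\le C(\|\Theta\|_F^2+N\|\Theta\|^2)/p$, by Chevet's inequality and Gaussian comparison [Tropp, 2012]. If $\|\Theta\|\le1$, then $\|\Theta O\|$ exceeds its mean by $1/4$ with probability at most $Ce^{-cp}$ [Meckes, 2019, Theorem 5.17].

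**Step 1: regularity.** Invariance under $U\mapsto e^{i\phi}U$ gives $\mathbb E\langle U^sb,U^{s'}b\rangle=\mathbf 1_{s=s'}$. We have $|\varpi_s|\le C\eta^{-2}t^{-1/2}$ for $s\le\eta t+1$, and $|\varpi_s|\le Ce^{-1/\eta}t^{-1/2}$ for $s\ge t/\eta-t$. The other coefficients vanish. With $R=(I-rU)^{-1}$, it follows that

$$\mathbb E\|v\|^2\le C\eta^{-3},\qquad\mathbb E\|Au-v\|^2\le C\eta,\qquad\mathbb E\|u-t^{-1/2}Rb\|^2\le C\eta.\tag{2}$$

**Step 2: a martingale.** Let $\bar U$ equal $U$ on $V$ and zero on $V^\perp$. Let $P=I-\bar U^*\bar U$ and $P'=I-\bar U\bar U^*$, the projectors onto $V^\perp$ and $(UV)^\perp$. Put

$$Z=(I-r\bar U)^{-1},\qquad Y=Z+Z^*-I.$$

By (F1), multiplying $U-\bar U$ by a phase preserves its conditional law. Averaging the power series of $R$ over this phase gives $Z=\mathbb E[R\mid\text{history}]$. So $Z$ and $Y$ are martingales, and $\mathbb E\operatorname{tr}Y=n$.

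From $r\bar UZ=rZ\bar U=Z-I$ we get

$$Y=(1-r^2)Z^*Z+r^2Z^*PZ=(1-r^2)ZZ^*+r^2ZP'Z^*.\tag{3}$$

Also $ZP=P$ and $P'Z=P'$, so $PYP=P$ and $P'YP'=P'$. As $1-r^2\ge1/t$, we conclude that

$$Z^*PZ\preceq Y,\quad ZP'Z^*\preceq Y,\quad\|PZP'\|\le1,\quad\|ZP'\|^2\le t.\tag{4}$$

The terminal value of $Y$ is $Y_\infty=(1-r^2)R^*R=\sum_{s\in\mathbb Z}r^{|s|}U^s$. By (F2), $\operatorname{Var}(\operatorname{tr}Y_\infty)\le2nt$. Phase invariance gives $\mathbb E\operatorname{tr}Y_\infty^2\le2nt$. Given $U$, the variable $b^*Y_\infty b$ has mean $\operatorname{tr}Y_\infty/n$ and variance $\operatorname{tr}Y_\infty^2/n^2$. By Jensen's inequality, at every time when $b$ is known, including the terminal time,

$$\mathbb E(\operatorname{tr}Y/n)^2\le2,\qquad\mathbb E(b^*Yb-1)^2\le4t/n\le4\gamma.\tag{5}$$

**Step 3: one batch.** Suppose $b$ is known and $\dim V\le n/2$. Consider a batch of at most $N$ products, all with $U$ or all with $U^*$, which changes $Z$ to $Z_+$. For any orthogonal projector $\Pi$ determined before the batch, we claim that

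$$\mathbb E\|\Pi(Z_+-Z)b\|^2\le C\big(\mathbb E\operatorname{tr}(\Pi Y)/n+\eta^2\big).\tag{6}$$

Condition on the history. The batch adds a partial isometry $X$ to $\bar U$. For products with $U$, we have $X=O\Phi^*$, where $\Phi$ is a known frame in the range of $P$ and $O$ is a uniform frame in the range of $P'$. For products with $U^*$, we have $X=\Phi O^*$, with the two ranges exchanged.

Apply (F3) to $\Phi^*PZP'$ in the first case and to $(PZP'\Phi)^*$ in the second. By (4), these are contractions of rank at most $N\le\gamma n$. So $\|XZX\|\le1/2$ except with probability $Ce^{-cn}$. The exceptional event contributes at most $Ct^2e^{-cn}\le Ct/n$ to (6), because $\|Z\|,\|Z_+\|\le t$.

Otherwise, use $Z_+-Z=rZXZ_+$. The vector $\xi=XZ_+b$ lies in the range of $X$ and satisfies $\xi=XZb+rXZ\xi$. Hence $\|\xi\|\le2\|XZb\|$, and

$$\|\Pi(Z_+-Z)b\|\le2\|\Pi ZX\|\,\|XZb\|.$$

We bound the two factors conditionally, using (4) and (F3).

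- For products with $U$: $\|XZb\|^2\le b^*Yb$ and $\mathbb E\|\Pi ZX\|^2\le C(\operatorname{tr}(\Pi Y)+Nt)/n$.
- For products with $U^*$: $\|\Pi ZX\|^2\le t$ and $\mathbb E\|XZb\|^2\le(2N/n)\,b^*Yb$.

In both cases the conditional contribution is at most $C(\operatorname{tr}(\Pi Y)/n+\gamma)\,b^*Yb$. Write $b^*Yb=1+(b^*Yb-1)$ and note that $0\le\operatorname{tr}(\Pi Y)\le\operatorname{tr}Y$. Cauchy–Schwarz and (5) now give (6).

**Step 4: all batches.** Let $Z_0$ be the value of $Z$ when $b$ arrives. At that time, $\|PZ_0\|_F^2\ge\operatorname{tr}P\ge(1-\gamma)n$. Taking expected traces in (3) gives

$$\mathbb E\|Z_0b\|^2=\mathbb E\|Z_0\|_F^2/n\le1+\gamma t.$$

We supply $v$ through at most $\eta t+1$ single products. Together with the procedure's rounds, this makes at most $4\eta t$ batches. Let $Z_1,Y_1,V_1$ be the values afterwards. Martingale increments are orthogonal, so (6) with $\Pi=I$ gives $\mathbb E\|Z_1b\|^2\le C\eta t$.

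Now let $\Pi$ project onto $V_1$, which contains every vector chosen in the rounds. From $PYP=P$ we obtain

$$\mathbb E\operatorname{tr}(\Pi Y_1)=n-\mathbb E(n-\dim V_1)\le2\gamma n.$$

This expectation stays the same at later times, since $Y$ is a martingale.

For the analysis only, make $t/\eta$ more single products to reveal $U^sb$ for all $s\le t/\eta$. The dimension of $V$ stays below $n/2$. By (6), each product adds at most $C\eta^2$ to $\mathbb E\|\Pi Zb\|^2$. The remaining variance of $Rb$ is at most $\sum_{s>t/\eta}r^{2s}\le te^{-2/\eta}$. Therefore

$$\mathbb E\|\Pi Rb\|^2\le C\eta t.\tag{7}$$

Finally, $\|Rb\|^2/t\ge b^*Y_\infty b/2$, which is at least $1/4$ except with probability $16\gamma$, by (5). By (2), (7) and Markov's inequality,

$$\operatorname{dist}(u,V_1)\ge t^{-1/2}\big(\|Rb\|-\|\Pi Rb\|\big)-\|u-t^{-1/2}Rb\|>1/10$$

except with probability $C\eta$. Regularity follows from (2) by taking $\eta$ small and then $C_1$ large. □

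### 5.2 The Hard Function

Fix $\eta$ and $C_1$ from now on. The variables are a clock $\tau\in\mathbb R$, registers in $\mathbb R^k$, and a workspace $x\in\mathbb C^n\cong\mathbb R^{2n}$. Solving a linear system in the workspace reveals a random key. Placing that key in its register lets the function decrease as the clock advances.

**Phases.** Define sequences by $\mathcal S_0=(0)$ and

$$\mathcal S_h=(h,\mathcal S_{h-1},h,\mathcal S_{h-1},h,\mathcal S_{h-1},h,\mathcal S_{h-1},h).$$

For a depth $L\ge1$, write $\mathcal S_L=(h_1,\dots,h_J)$ and $\sigma_j=2^{h_j}$. Adjacent heights differ by one, and $4^L$ indices have height zero. The sum of the $\sigma_j$ over a copy of $\mathcal S_h$ is $6\cdot4^h-5\cdot2^h$.

Set $\sigma_{J+1}=\sigma_J$, $\tau_1=0$ and $\tau_{j+1}=\tau_j+\sigma_j$. For $1\le j\le J+1$, *phase $j$* is $[\tau_j,\tau_{j+1}]$, and $\chi_j(\tau)=\chi((\tau-\tau_j)/\sigma_j)$. Phases $0$ and $J+2$ are the two remaining half-lines. Put $\chi_0=1$ and $\chi_\infty=0$.

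**Weights.** The weights pass the accumulated decrease from old keys to newer ones, so that registers can be reused. Let $\pi(j)$ be the first index after $j$ of height at least $h_j$, with $\pi(J)=\infty$. Put $E_j(\tau)=\int_0^\tau(\chi_j-\chi_{j+1})$ and $W_0=E_0$. For $1\le j\le J$, put

$$G_j=E_j+\chi_j\sum_{i:\pi(i)=j}G_i,\qquad W_j=(1-\chi_{\pi(j)})G_j.$$

These weights have four properties.

- **(W1)** $\sum_{i=0}^JW_i'=1-\chi_{J+1}$. Indeed, $\sum W_i=\sum E_i$ by telescoping.
- **(W2)** In phase $j$, $W_i'\le0$ for $i\notin\{j-1,j\}$. Indeed, $G_i$ is zero before $\tau_i$ and constant after $\tau_{i+2}$, and $W_0$ is constant after $\tau_2$.
- **(W3)** At most four weights vary in any phase. Indeed, the indices with $\pi(i)=j$ have distinct heights in $\{h_j-1,h_j\}$.
- **(W4)** For $j\ge1$, $W_j$ is nonnegative, vanishes outside phases $j,\dots,\pi(j)$, and satisfies $|W_j^{(p)}|\le C\sigma_j^{2-p}$ for $0\le p\le3$.

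For (W4), note that $\chi_j\chi_i=\chi_j$ when $i<j$. So $G_j=E_j+\chi_j\sum_iE_i$, summed over the indices that reach $j$ by iterating $\pi$. These lie in one copy of $\mathcal S_{h_j}$, and $E_i\le3\sigma_i$, so $G_j\le C\sigma_j^2$. After $\tau_j$, only $E_{j-1}$ and $E_j$ can vary among these terms. The derivative bounds follow, since $\sigma_{\pi(j)}\ge\sigma_j$.

**Keys.** Each height $h$ has five registers of scale $2^h$, which the indices of that height use cyclically. Let $y_{(j)}$ be the register of index $j$. Draw independent keys $e_j$ uniformly from the sphere of radius $10$ in $\mathbb R^k$. Put $s_0=0$ and $s_j=\|y_{(j)}/\sigma_j-e_j\|$, and define

$$a_j=\chi(2-s_j),\qquad g_j=\chi(3-s_j),\qquad p_j=\chi\Big(\frac{101-2s_j}{100}\Big).$$

The registers are confined by the convex function $\varphi(\xi)=\int_0^{\|\xi\|}\chi(w-10)\,dw$.

**Matrices.** Each phase of height zero lies in an interval $[it^2,(i+1)t^2]$ with $i\in\mathbb Z$. Choose a parity of $i$ that covers at least half of these phases. Call the intervals of that parity *epochs*, and call the height-zero indices inside them *hard*.

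Each epoch $i$ has an independent Haar matrix $U_i$, with $A_i$ defined as in Section 5.1. The functions $\alpha_i(\tau)=\chi(\tau/t^2-i+1)-\chi(\tau/t^2-i-1)$ form a partition of unity, and $\alpha_i=1$ on epoch $i$. With $C_2=2C_1+1$, put

$$Q(\tau,x)=4t^2\|x\|^2-\chi\Big(2-\frac{\|x\|}{C_2t^2}\Big)\sum_i\alpha_i(\tau)\,x^*(4t^2I-A_i)x.$$

Then $Q\ge0$, $\operatorname{Re}\langle\nabla_xQ,x\rangle\ge2\|x\|^2$ and $|\partial_\tau Q|\le C\|x\|^2$. On epoch $i$, we have $Q=x^*A_ix$ whenever $\|x\|\le C_2$.

For each hard $j$, draw a fresh $b_j$ and form $(u_j,v_j)$ with the matrix of its epoch. If this pair is regular, put

$$\Gamma_j(x)=\chi(2-20\|x-u_j\|),\qquad\Psi_j(x)=\omega(2\operatorname{Re}\langle v_j,x\rangle).$$

Here $\omega\ge0$ is a fixed smooth function whose derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-2C_1C_2,2C_1C_2]$. For all other $j$, put $\Gamma_j=1$ and $\Psi_j=0$.

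With $\beta_j=\chi_{j-1}-\chi_{j+1}$, and with $\sigma_y$ the scale of register $y$, the hard function is

$$\begin{aligned}F={}&\Big(\tau-2\sum_{j=0}^JW_ja_j\Big)+\sum_{\text{registers }y}\sigma_y^2\,\varphi(y/\sigma_y)+\mu Q\\&-\sum_{j=1}^J\beta_j\Big[\mu g_{j-1}\Psi_j+\lambda\sigma_j\big(g_{j-1}\Gamma_jp_j+g_jp_{j-1}\big)\Big].\end{aligned}$$

We call the first bracket the *clock term*.

**Lemma 2.** *There are absolute constants $\mu,\lambda,c_0>0$ such that every realization of $F$ satisfies:*

*(1) $\|\nabla^2F\|\le Ct^2$, $\|\nabla^3F\|\le C$ and $F(0)-\inf F\le C4^L$;*

*(2) every point with $\|\nabla F\|\le c_0$ has $s_J<2$.*

*Proof.* Key $j$ occurs only in phases $j-1,\dots,\pi(j)+1$. The next index that uses its register is at least $\pi(j)+4$. So near any $\tau$, each register carries at most one key.

**Part (1).** By (W4), every derivative of order $p\in\{2,3\}$ of $W_ja_j$, $j\ge1$, is $O(\sigma_j^{2-p})$. Those of $W_0$ are bounded. The pure register derivatives of these terms and of the confining terms are block diagonal, so their sum is $O(1)$. By (W3), only $O(1)$ weights contribute derivatives involving $\tau$.

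In the last sum of $F$, at most three summands are nonzero in any phase. Each consists of products of bounded functions varying on scales comparable to $\sigma_j$, with coefficients $O(\sigma_j)$. So its second and third derivatives are $O(1)$.

Next, $Q=t^6\tilde Q(\tau/t^2,x/t^2)$, where $\tilde Q$ has second and third derivatives bounded by an absolute constant. This proves the smoothness bounds. Finally, $F(0)\le0$, and (W1) gives $F\ge-2\tau_{J+2}-C2^L\ge-C4^L$.

**Part (2).** Choose $\mu$, then $\lambda$, then $c_0$ sufficiently small, and suppose $\|\nabla F\|\le c_0$. Since $\sum_j\beta_j\le2$, the $x$-gradient gives

$$2\|x\|\le4C_1+(C\lambda+c_0)/\mu,$$

so $\|x\|<C_2$. The terms other than the clock term then contribute at most $C(\mu+\lambda)\le1/2$ to $|\partial_\tau F|$. Hence the $\tau$-slope of the clock term lies in $(-1,1)$. This excludes phases $0$ and $J+2$, where the slope is $-1$ and $1$.

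Consider a phase $j\in\{1,\dots,J\}$, where $\beta_j=1$. We claim that, for $i\in\{j-1,j\}$ with $i\ge1$,

$$\text{if the coefficient of }-p_i\text{ in }F\text{ is at least }\lambda\sigma_j,\text{ then }s_i<1.\tag{8}$$

To see this, suppose $s_i\ge1$ and differentiate in the register $y_{(i)}$, along the unit direction away from $\sigma_ie_i$. Every term contributes a nonnegative amount, because $a_i,g_i,p_i$ are nonincreasing in $s_i$ and the convex function $\varphi$ is minimal at $e_i$. If $s_i\le50$, the $p_i$ term contributes at least $c\lambda$. If $s_i\ge50$, convexity shows that the confining term contributes at least $(s_i-21)/s_i\ge1/2$. Both exceed $c_0$, which proves (8).

Next, $g_{j-1}=1$ implies $\Gamma_j=1$. This needs proof only when $j$ is hard and regular. In that case $j\pm1$ are not hard. With $A$ the matrix of the epoch,

$$\nabla_xF=2\mu(Ax-v_j)-\lambda p_j\nabla\Gamma_j.$$

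Since $A\succeq I$, we get $\|x-u_j\|\le1/100+(C\lambda+c_0)/\mu\le1/20$, as required.

Together with (8), this shows that $s_{j-1}<2$ implies $s_j<1$. Also by (8), $s_j<2$ implies $s_{j-1}<1$. So $a_{j-1}$ and $a_j$ are both $0$ or both $1$. By (W1) and (W2), the clock slope $1-2\sum_iW_i'a_i$ is at least $1$ in the first case and at most $-1$ in the second. Both are impossible.

Only phase $J+1$ remains. There, $a_J=0$ would give slope at least $1$ by (W2). Hence $s_J<2$. □

### 5.3 Proof of Theorem 3

**Parameters.** We may assume $T\le2Kd$, since otherwise the bound holds. Put

$$n=\lfloor d/4\rfloor,\qquad t=\big\lfloor\min\{\sqrt\kappa,\ c_1(D^{1/3}+D/K)\}\big\rfloor,\qquad c_1=\gamma\eta/256.$$

First suppose $t\ge1/\eta$. Let $f(z)=(2C_3/c_0)F(z/C_3)$, with $C_3$ a large absolute constant. By Lemma 2, $f$ has a $\kappa$-Lipschitz gradient and a $1$-Lipschitz Hessian. Its gap is at most $K$ for some $L$ with $cK\le4^L\le K$. Any point with $\|\nabla f\|\le1$ corresponds to a point with $s_J<2$. We work with $F$ from here on.

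Take $k=\lceil3\log(300NKdJ)\rceil$. The condition $d\ge C\log^2(NK)$ ensures $1+5(L+1)k+2n\le d$, and $F$ ignores any remaining coordinates.

An epoch contains at most $B=\min\{t^2,K\}$ hard indices. The choice of $t$ gives $tB\le2c_1D$. It also forces $D\ge2$, so $ND\le2d$. Thus

$$NtB\le\gamma\eta n/8.\tag{9}$$

**Keys are found in order.** Let $F_j$ be $F$ with $a_i$ and $g_i$ replaced by zero for all $i\ge j$. Consider a game with stages $1,\dots,J$, in which queries of stage $j$ are answered from $F_j$. After stage $J$, they are answered from $F$.

If $j$ is hard and regular, its stage ends after the first iteration containing a query with $\|x-u_j\|\le1/10$. Every other stage lasts one iteration. We count the output as a query in iteration $T+1$.

Among $e_j,\dots,e_J$, the function $F_j$ involves only $e_j$, and only through $\Gamma_jp_j$. So no answer before the last iteration of stage $j$ depends on $e_j$. Hence the queries made in stages $1,\dots,j$ are independent of $e_j$.

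For a fixed point, the event $s_j\le3$ confines $e_j$ to a spherical cap whose angular radius has cosine at least $\sqrt{0.91}$. Such a cap has measure at most $e^{-0.91k/2}\le e^{-k/3}$. By a union bound, with probability at least $0.99$, no query in a stage at most $j$ has $s_j\le3$, for any $j$.

On this event the game coincides with the true run. By Lemma 2, the output can then be correct only if all stages end within $T$ iterations. So all stages end within $T$ iterations with probability at least $0.49$.

**Few stages are fast.** A referee can run the game using only products with the matrices. At the start of a hard stage $j$ in epoch $i$, it draws $b_j$ and computes $U_i^sb_j$ for $s\le t/\eta$. This determines $u_j$, $v_j$ and their regularity. For each query, it computes $U_ix$ and $U_i^*x$ for the at most two epochs with $\alpha_i(\tau)\ne0$.

Call a hard index $j$ in epoch $i$ *fast* if its stage starts within the run, after at most $\gamma n$ products with $U_i$, and lasts at most $\eta t$ iterations. We apply Lemma 1 to the following procedure, whose private randomness is everything except $U_i$ and $b_j$.

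The procedure plays both the referee and the algorithm until stage $j$ starts. If that does not happen within the run and the budget of $\gamma n$ products, it stops simulating and continues arbitrarily. Otherwise it receives $b_j$ and $v_j$. It then answers queries as if $j$ were regular and $\Gamma_j$ were zero, choosing the workspace parts of the queries as its vectors.

On the event of Lemma 1, these answers agree with the game, and the stage lasts more than $\eta t$ iterations. So $j$ is fast with probability at most $0.01$. By Markov's inequality, with probability at least $0.96$, at most a quarter of the hard indices are fast.

**Counting.** With positive probability, all stages end within $T$ iterations and at least $\frac38 4^L$ hard indices are not fast. At most $T/(\eta t)$ stages last more than $\eta t$ iterations. Every other index that is hard but not fast lies in an epoch that received more than $\gamma n$ products.

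By (9), the referee spends at most $Bt/\eta\le\gamma n/8$ products per epoch on the vectors $b_j$. The queries cause at most $4NT$ products in total. So at most $8NT/(\gamma n)$ epochs exceed the budget. By (9), they contain at most $8NTB/(\gamma n)\le\eta T/t$ hard indices. Therefore

$$\frac38\,4^L\le\frac{2T}{\eta t}.$$

This gives $T\ge cKt\ge c\min\{K\sqrt\kappa,\ D+KD^{1/3}\}$.

**The remaining case.** If $t<1/\eta$, the claimed bound is $O(K)$. Use the same construction with no workspace and no hard indices, so that $Q=0$, $\Gamma_j=1$ and $\Psi_j=0$. Lemma 2 then holds with $t$ replaced by $1$. Every stage lasts one iteration, so the argument on the order of keys gives $T\ge J\ge cK$. □

## 6 Conclusion

We have determined, up to a factor $O(\log 2\lceil d/N\rceil)$, how many iterations a population of $N$ gradient evaluations needs to find a second-order stationary point. REGD attains this number through recombination and a shared Hessian estimate. The lower bound covers every other use of mutation, crossover and selection.

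We have not closed the logarithmic gap. Our results also concern iterations in exact arithmetic: the spacing $h$ may be very small, and lazy mode stores a $d\times d$ matrix. We have not evaluated REGD experimentally, and it would be useful to know whether the cube-root speedup is possible with $O(Nd)$ memory.
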